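# Direct Data-Driven Discounted Linear Quadratic Regulator with Design-Time Guarantees under Arbitrary Exogenous Disturbances

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a single convex program that computes a discounted linear quadratic regulator (LQR) gain from one input–state trajectory and certifies it for the true plant. The program uses no distribution, covariance or bound for the disturbance. It requires a recorded Gaussian probing signal that is independent of the disturbance. For every linear plant and discount factor, with probability at least $1-\delta$, every feasible point yields a stabilizing gain and a valid cost bound. Suppose further that the plant is controllable, the probing signal is added to a fixed linear feedback that need not be stabilizing, and the disturbance has bounded power. Then, with high probability, the program is feasible once the data length $N$ exceeds an explicit threshold. Its suboptimality gap is $O(1/N)$ if the optimal value matrix is a Lyapunov matrix, which holds for discount factors near one. Conversely, no design with the same guarantee can return a gain for an uncontrollable plant with probability above $\delta$.

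**Keywords:** Direct data-driven control, linear quadratic regulator, distribution-free guarantees, suboptimality gap.

## 1. Introduction

Data-driven LQR designs are indirect if they first fit a model, as in certainty equivalence (CE), and direct if they optimize the gain over the data [2,3]. Esmzad and Modares [1, Theorem 1] proposed a direct one-shot semidefinite program (SDP) whose robustness term comes from a Bellman inequality and needs no tuning. Their result assumes Gaussian noise with known covariance and a condition on the discount factor that is checked after the design. Their bound on the suboptimality gap does not vanish. Moreover, stability is proved for a surrogate system in which the recorded noise is redrawn at random, and Section 3 shows that it need not carry over to the true plant.

Other designs certify the true plant using prior information about the noise.

- With independent Gaussian experiments, robust synthesis has gap $O(N^{-1/2})$ [5], improved to $O(1/N)$ in [8]. CE attains this order without a certificate [6], and the order is optimal [7,8].
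- The single-trajectory certificate of [9] is Bayesian.
- The designs of [10,11] need a bound on the noise energy or on a noise cross-covariance.
- The recent design of [12] treats output feedback under Gaussian noise with known covariances. The work [13] allows unknown covariances, but assumes white Gaussian noise and a known bounded set containing the plant.

Unstable plants add a further difficulty, since least squares can be inconsistent when explosive eigenvalues are repeated [14,15].

This paper keeps the direct, one-shot form of [1] and removes the noise model. The disturbance in the experiment need only be independent of a recorded Gaussian probing signal. It may be biased, colored, heavy-tailed or deterministic. The contributions are as follows.

1. Theorem 1 certifies stability and cost for the true plant. It needs no prior on the plant and no condition on the discount factor.
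2. Theorem 2 proves feasibility for every controllable plant probed under a fixed linear feedback, whatever its eigenvalues, once the data are long enough relative to the disturbance power. Under bounded power and a discount condition implied by the model-based condition of [1], the gap is $O(1/N)$.
3. Theorem 3 shows that controllability is necessary for such a certificate. For stable plants, it also gives a lower bound on the data length.

No earlier LQR design known to the author has the first two properties together. Several ingredients are borrowed. Lemma 4 is a test of Anderson–Rubin type [16], and input randomization was used in [17] to build confidence sets under arbitrary noise. Random inputs were used for identification under nonstochastic noise in [18], with prefiltering for non-explosive plants, and in [19], with a stabilizing gain. Future samples serve as instruments in [14], and non-causal responses are used in [20]. The passage from a quadratic noise constraint to a linear matrix inequality (LMI) follows [10], and the Q-function is an SDP variable in [21].

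The new step is one noise inequality that holds for all prefilters of a given length and is linear in a semidefinite multiplier. The program can therefore select, from the same data, a filter that cancels the unknown dynamics.

Sections 2 and 3 treat the model-based and existing data-based formulations. Section 4 presents the design, Section 5 analyzes its gap, and Section 6 proves the converse.

**Notations and Definitions.** The Euclidean and spectral norms are $|\cdot|$ and $\|\cdot\|$, and $|x|_P^2=x^\top Px$. Parentheses $(a,b)$ stack vectors. The spectral radius is $\rho(\cdot)$, and $\|\cdot\|_\infty$ is the maximum spectral norm on the unit circle. Three standard facts are used.

- **(F1)** For $X,Z\succ0$, $X\succeq GZG^\top$ if and only if $Z^{-1}\succeq G^\top X^{-1}G$. The same holds with strict inequalities.
- **(F2)** [22, Theorem II.13] For an $a\times b$ standard Gaussian matrix and $t\ge0$, $\mathbb P(\sigma_{\max}>\sqrt a+\sqrt b+t)\le e^{-t^2/2}$. If $a\le b$, also $\mathbb P(\sigma_{\min}<\sqrt b-\sqrt a-t)\le e^{-t^2/2}$.
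- **(F3)** [23, Section 2.6.3] Let $\mathcal A,\mathcal B$ be symmetric, with $\mathcal B$ having a positive eigenvalue. If $c^\top\mathcal Ac>0$ whenever $c\ne0$ and $c^\top\mathcal Bc\ge0$, then $\mathcal A\succ\lambda\mathcal B$ for some $\lambda\ge0$.

**Definition 1.** A closed loop driven by zero-mean white noise is mean-square stable (MSS) if $\mathbb E[x_k]\to0$ and $\mathbb E[x_kx_k^\top]$ converges. This holds when its transition matrix has spectral radius below one.

## 2. Model-Based LQR Formulation

### 2.1 Problem Statement

Consider the unknown plant
$$x_{k+1}=Ax_k+Bu_k+w_k,\qquad x_k\in\mathbb R^n,\quad u_k\in\mathbb R^m.\tag{1}$$
For weights $Q,R\succ0$ and a policy $u_k=Kx_k$, write
$$d=n+m,\quad \Theta=[B\ \ A],\quad z_k=(u_k,x_k),\quad \bar K=\begin{bmatrix}K\\ I\end{bmatrix},\quad L=\Theta\bar K,\quad C=\operatorname{diag}(R,Q).$$
The cost is scaled so that $C\succeq I$.

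When the controller is deployed, the noise is zero-mean and white with covariance $W\succ0$. For $\gamma\in(0,1)$, the cost is
$$J(K)=\sum_{k\ge0}\gamma^k\,\mathbb E|z_k|_C^2=x_0^\top P_Kx_0+\frac{\gamma}{1-\gamma}\operatorname{Tr}(P_KW),\tag{2}$$
where $P_K=\sum_{k\ge0}\gamma^k(L^k)^\top\bar K^\top C\bar KL^k$. The design will not use $W$.

For a stabilizable plant and $\gamma\in(0,1]$, let $P_\gamma$ and $K_\gamma$ be the Riccati solution and optimal gain, and let
$$H_\gamma=C+\gamma\Theta^\top P_\gamma\Theta,\qquad h=\|H_1\|.$$
Then $P_\gamma\preceq P_K$ for every $K$ of finite cost. Also, $|x|^2_{P_\gamma}=\min_u|(u,x)|^2_{H_\gamma}$, with minimizer $K_\gamma x$. Since $P_\gamma\preceq P_1$, one has $\|P_\gamma\|\le\|H_\gamma\|\le h$. For $\gamma<1$, put $J^*=J(K_\gamma)$.

The experiment records $x_0,\dots,x_N$, the inputs $u_0,\dots,u_{N-1}$, and a probing signal $v_0,\dots,v_{N-1}$.

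**Assumption 1.** The $v_k$ are independent $\mathcal N(0,I_m)$ vectors, and the sequence $(v_k)$ is independent of the experiment's disturbance sequence $(w_k)$.

**Assumption 2.** The pair $(A,B)$ is controllable, and the experiment uses $u_k=K_0x_k+v_k$ for a fixed $K_0$. The gain $K_0$ may be zero or destabilizing.

Assumption 2 is used only in Section 5.

**Problem 1.** Given $\delta\in(0,1)$, use the data either to return a gain and a cost bound or to abstain. The probability of returning a nonstabilizing gain or a false bound must be at most $\delta$.

### 2.2 Inequality Formulation of the Model-Based Problem

The decision variable is an inverse Q-function matrix $V\succ0$ of size $d$. Let $F=\begin{bmatrix}M\\ Y\end{bmatrix}$ be its last $n$ columns, with $Y\in\mathbb R^{n\times n}$, and set
$$K=MY^{-1},\qquad P=Y^{-1},\qquad H=V^{-1}.\tag{3}$$

**Lemma 1.** Suppose that
$$H\succeq C+\gamma\Theta^\top P\Theta.\tag{4}$$
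Then $P_K\preceq P$. If, in addition, the plant is stabilizable and $\log\det H-\log\det H_\gamma\le y\le1$, then
$$P\preceq(1+2y)P_\gamma,\qquad P_K\preceq(1+12hy^2)P_\gamma.$$

**Proof.** From $HF=\begin{bmatrix}0\\ I\end{bmatrix}$ one gets $H\bar K=\begin{bmatrix}0\\ P\end{bmatrix}$. Hence $|x|_P^2=\min_u|(u,x)|_H^2$, with minimizer $Kx$. Multiplying (4) by $\bar K^\top$ and $\bar K$ gives $P\succeq\bar K^\top C\bar K+\gamma L^\top PL$. Iterating gives $P\succeq P_K$.

For the second claim, $P\succeq P_\gamma$ and (4) imply $H\succeq H_\gamma$. All eigenvalues of $H_\gamma^{-1}H$ are thus at least one, and their product is at most $e^y$. With $\vartheta=e^y-1\le2y$, it follows that $H\preceq(1+\vartheta)H_\gamma$. Minimizing over $u$ gives $P\preceq(1+\vartheta)P_\gamma$.

Fix $x$, and put $z=\bar K_\gamma x$ and $e=(\bar K-\bar K_\gamma)x$. The state block of $e$ is zero, so $e^\top H(z+e)=0$ and $e^\top H_\gamma z=0$. Therefore
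$$|e|_{H_\gamma}^2\le|e|_H^2=-e^\top(H-H_\gamma)z\le\vartheta\,|e|_{H_\gamma}|x|_{P_\gamma}.$$
The matrix $D=(\bar K-\bar K_\gamma)^\top H_\gamma(\bar K-\bar K_\gamma)$ consequently satisfies $D\preceq\vartheta^2P_\gamma\preceq\vartheta^2h\,\bar K^\top C\bar K$.

The same orthogonality gives $P_\gamma+D=\bar K^\top H_\gamma\bar K=\bar K^\top C\bar K+\gamma L^\top P_\gamma L$. Since $P_K$ is finite, $\rho(\sqrt\gamma L)<1$, and so
$$P_K-P_\gamma=\sum_{k\ge0}\gamma^k(L^k)^\top DL^k\preceq\vartheta^2hP_K\preceq\vartheta^2(1+\vartheta)hP_\gamma\preceq12hy^2P_\gamma.\qquad\square$$

**Lemma 2.** Let the plant be stabilizable, $\gamma\in(0,1]$, $0<\epsilon<1/(3h)$, and $V=(1-3h\epsilon)H_\gamma^{-1}$. Then $K=K_\gamma$, and $H\succ C+\gamma\Theta'^\top P\Theta'$ whenever $\|\Theta'-\Theta\|\le\epsilon$.

**Proof.** Block inversion gives $K=K_\gamma$ and $P=P_\gamma/(1-3h\epsilon)$. For $z\ne0$,
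$$\gamma|\Theta'z|_{P_\gamma}^2\le\gamma|\Theta z|_{P_\gamma}^2+h(2\epsilon+\epsilon^2)|z|^2<|z|^2_{H_\gamma}-(1-3h\epsilon)|z|_C^2.$$
Divide by $1-3h\epsilon$. $\square$

## 3. Data-Based LQR Formulation

Let $U_0=[u_0\cdots u_{N-1}]$, $X_0=[x_0\cdots x_{N-1}]$ and $X_1=[x_1\cdots x_N]$.

### 3.1 Indirect data-driven (CE approach)

CE computes the least-squares estimate $\hat\Theta=X_1\begin{bmatrix}U_0\\ X_0\end{bmatrix}^\dagger$ and returns the optimal gain of that model.

### 3.2 Direct data-driven

After a Schur complement, the program of [1, Theorem 1] maximizes $\alpha>0$ over $G$ and $P\succ0$, subject to $X_0G=I$, $\operatorname{Tr}(W^{-1}P^{-1})\ge\alpha n^2$, and
$$P\succeq Q+K^\top RK+\gamma(X_1G)^\top P(X_1G)+\frac\gamma\alpha G^\top G,\qquad K=U_0G.\tag{5}$$
Its discount condition is
$$(1-\gamma)\,\lambda_{\max}\big((X_1G)^\top PX_1G+\operatorname{Tr}(PW)G^\top G\big)<\lambda_{\min}(Q+K^\top RK).\tag{6}$$

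Both designs can fail under the Gaussian assumptions of [1]. Part (a) below is an instance of the inconsistency studied in [14,15]. Part (b) adapts the argument that [4] applied to the programs of [2].

**Lemma 3.** Let $n=m=2$, $A=2I$, $B=Q=R=W=I$ and $x_0=0$. Let all $u_k,w_k$ be independent standard Gaussian vectors. Almost surely, as $N\to\infty$:

(a) the CE gain converges to a gain with $\rho(A+BK)\ge10/9$;

(b) every sequence of optimal solutions of the program (5) has $K\to0$ and eventually satisfies (6).

**Proof.** Write $x_k=2^k\zeta+y_k$, where
$$\zeta=\sum_{j\ge0}2^{-j-1}(u_j+w_j),\qquad y_k=-\sum_{j\ge0}2^{-j-1}(u_{k+j}+w_{k+j}).$$
Let $e_1=\zeta/|\zeta|$, and let $e_2\perp e_1$ be a unit vector.

The sequence $(y_k,u_k,w_k)$ is stationary, ergodic and Gaussian. Its sample second moments converge, and its largest norm over $k<N$ is $o(\sqrt N)$. The row $g=e_1^\top X_0$ has $\ell_1$ and $\ell_2$ norms of order $2^N$. Once $g$ is rescaled to norm $\sqrt N$, its sample correlations with this sequence therefore vanish.

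Next, $s_k:=e_2^\top\Theta z_k=e_2^\top(y_{k+1}-w_k)$, where $y_{k+1}\sim\mathcal N(0,\frac23I)$ is independent of $(u_k,w_k)$. Hence the sample second-moment matrix of the rescaled $g$ and $(s_k,u_k,w_k)$ has a nonsingular limit.

(a) The least-squares error is the regression of $w_k$ on $(g_k,s_k,u_k)$. Its coefficients tend to $0$, $-\frac35e_2$ and $0$, so $\hat\Theta\to(I-\frac35e_2e_2^\top)\Theta$. This limit model is controllable and decouples in the basis $e_1,e_2$.

Its second channel is $x^+=\frac45x+\frac25u$. The value of that channel is at most $25/9$, as the zero gain shows. Its optimal gain thus has modulus at most $\frac8{25}\cdot\frac{25}9=\frac89$. The true channel is $x^+=2x+u$, and continuity of the Riccati gain proves (a).

(b) The vector $(u_k,x_k,x_{k+1})$ is an invertible linear function of $(g_k,s_k,u_k,w_k)$. The smallest singular value of its data matrix therefore tends to infinity. So there are $G_N\to0$ with $U_0G_N=X_1G_N=0$ and $X_0G_N=I$.

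For each $\eta>0$, the choice $G=G_N$, $P=(1+\eta)I$, $\alpha=1/(2+2\eta)$ is eventually feasible. Every feasible point has $P\succeq I$ and $\alpha\le\operatorname{Tr}(P^{-1})/4$. At the optimum, therefore, $\alpha\to1/2$ and $P\to I$. Then (5) forces $K$, $X_1G$ and $G$ to zero, which also gives (6). $\square$

## 4. MSS Direct Data-Driven LQR

Fix a filter length $\ell\ge n$. The choice $\ell=n$ suffices for both Theorems 1 and 2. Let $T=N-2\ell\ge1$ and $\psi_k=(x_{k+1},z_k)$. For $i=0,\dots,2\ell$, define
$$S_i=[\psi_i\cdots\psi_{i+T-1}],\qquad \Omega_i=[w_i\cdots w_{i+T-1}],\qquad E=[v_\ell\cdots v_{\ell+T-1}].$$
By (1), $[I\ \ {-\Theta}]S_i=\Omega_i$. Put
$$\beta=\sqrt{n(2\ell+1)}+\sqrt m+\sqrt{2\log(1/\delta)}.$$
For a symmetric matrix $\Xi$ of size $2\ell+1$, define
$$\mathcal M(\Xi)=\sum_{i,j=0}^{2\ell}\Xi_{ij}\,S_i(\beta^2I-E^\top E)S_j^\top.\tag{7}$$
This map is linear in $\Xi$ and is computed from recorded signals alone.

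**Lemma 4.** Let Assumption 1 hold, and let $\mathcal W\subset\mathbb R^T$ be the span of the rows of $\Omega_0,\dots,\Omega_{2\ell}$. With probability at least $1-\delta$,
$$|Eg|\le\beta|g|\quad\text{for all }g\in\mathcal W.\tag{8}$$
On this event, $[I\ \ {-\Theta}]\,\mathcal M(\Xi)\,[I\ \ {-\Theta}]^\top\succeq0$ for every $\Xi\succeq0$.

**Proof.** Condition on the disturbance, and let the columns of $O$ be an orthonormal basis of $\mathcal W$. Then $EO$ is standard Gaussian, with $m$ rows and at most $n(2\ell+1)$ columns. Fact (F2) gives (8).

For $\Xi=pp^\top$ and $a\in\mathbb R^n$, the quadratic form of the stated matrix at $a$ is $\beta^2|g|^2-|Eg|^2$, where $g=\sum_ip_i\Omega_i^\top a\in\mathcal W$. It is nonnegative by (8). Every $\Xi\succeq0$ is a sum of matrices $pp^\top$. $\square$

**Theorem 1.** Let $(A,B)$, $x_0$ and the inputs be arbitrary, let $\gamma\in(0,1)$, and let Assumption 1 hold. Consider the convex program
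$$\max_{V\succ0,\ \Xi_1\succeq0,\ \Xi_2\succeq0}\ \log\det V\tag{9a}$$
subject to
$$\begin{bmatrix}\operatorname{diag}(Y/\gamma,\,-V)-\mathcal M(\Xi_1)&\begin{bmatrix}0\\ V\end{bmatrix}\\ *&C^{-1}-V\end{bmatrix}\succeq0,\tag{9b}$$
$$\begin{bmatrix}\operatorname{diag}(Y,\,0)-\mathcal M(\Xi_2)&\begin{bmatrix}0\\ F\end{bmatrix}\\ *&Y\end{bmatrix}\succ0.\tag{9c}$$
With probability at least $1-\delta$, every feasible point, with $K$ and $P$ given by (3), satisfies
$$\rho(A+BK)<1,\qquad P_K\preceq P.$$
In particular, the true closed loop is MSS, and
$$J(K)\le x_0^\top Px_0+\frac{\gamma}{1-\gamma}\operatorname{Tr}(PW)$$
for every initial state and every deployment covariance $W$.

**Proof.** Work on the event (8). Multiply (9b) on the left by $\operatorname{diag}([I\ \ {-\Theta}],I)$ and on the right by its transpose. By Lemma 4, the multiplier term can be dropped, which leaves
$$\begin{bmatrix}Y/\gamma&0\\0&C^{-1}\end{bmatrix}\succeq\begin{bmatrix}\Theta\\ I\end{bmatrix}V\begin{bmatrix}\Theta\\ I\end{bmatrix}^\top.$$
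By (F1), this is (4), and Lemma 1 gives $P_K\preceq P$.

Apply the same operation to (9c). Strictness is preserved because the left factor has full row rank. A Schur complement gives $Y\succ\Theta FY^{-1}F^\top\Theta^\top=LYL^\top$, so $\rho(L)<1$. The cost bound follows from (2). $\square$

**Remark 1.** Errors in the recorded states are covered. If $x_k+e_k$ is recorded, the record obeys (1) with disturbance $w_k+e_{k+1}-Ae_k$. It suffices that $(w,e)$ be independent of $v$. Section 5 then applies with $K_0$ acting on the recorded state.

**Remark 2.** The size of (9) does not depend on $N$. Prior information of the form $[I\ \ {-\Theta}]\mathcal M_0[I\ \ {-\Theta}]^\top\succeq0$, such as the energy bound of [10], can be included by adding $\lambda_i\mathcal M_0$, $\lambda_i\ge0$, to $\mathcal M(\Xi_i)$. This enlarges the feasible set. Theorems 1 and 2 keep their proofs whenever that information is correct.

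## 5. Suboptimality Gap

Theorem 1 is useful only if (9) is feasible. The analysis exhibits a multiplier built from a filter that annihilates the plant. The designer need not know this filter, since (9) searches over all multipliers.

Let Assumption 2 hold. Put $A_0=A+BK_0$ and
$$\mathsf T_v(s)=\begin{bmatrix}I\\0\end{bmatrix}+\bar K_0(sI-A_0)^{-1}B,\qquad \mathsf T_w(s)=\begin{bmatrix}I\\ \bar K_0(sI-A_0)^{-1}\end{bmatrix}.$$
Call a nonzero real polynomial $q(s)=\sum_{i=0}^\ell q_is^i$ *annihilating* if $q(A_0)=0$. For such $q$, the matrix $q(s)(sI-A_0)^{-1}$ is a polynomial, so one can write
$$q(s)\mathsf T_v(s)=\sum_{i=0}^\ell Z_is^i,\qquad q(s)\mathsf T_w(s)=\sum_{i=0}^\ell\Psi_is^i.$$

**Definition 2.** Let $\Gamma_q=\sum_iZ_iZ_i^\top$ and $\xi_k=\sum_i\Psi_iw_{k+i}$. Define
$$\sigma_q^2=\lambda_{\min}(\Gamma_q),\qquad \omega_q^2=\lambda_{\max}\Big(\frac1T\sum_{k=0}^{N-\ell-1}\xi_k\xi_k^\top\Big).$$
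The signal-to-noise ratio is $\mathrm{SNR}=\sup_q\sigma_q/\omega_q$, taken over annihilating $q$. It may be infinite.

**Lemma 5.** Let Assumption 2 hold, and let $\omega^2=T^{-1}\sum_{k<N}|w_k|^2$.

(a) Every annihilating $q$ has $\sigma_q>0$. Moreover, $\mathrm{SNR}\ge c_0/\omega$, where $c_0>0$ depends only on $(A,B,K_0)$.

(b) Suppose that every eigenvalue of $A_0$ has modulus at most $\rho_0$ or at least $1/\rho_0$, where $0<\rho_0<1$. Suppose also that $\ell\ge nr$ for an integer $r$ with $\rho_0^r\le1/(2n)$. Then
$$\mathrm{SNR}\ge\frac{\sqrt{\lambda_{\min}(\Gamma)}}{4\|\mathsf T_w\|_\infty\,\omega},\qquad \Gamma=\frac1{2\pi}\int_0^{2\pi}\mathsf T_v(e^{it})\mathsf T_v(e^{it})^*\,dt.$$

**Proof.** (a) If $\theta=(\theta_u,\theta_x)$ satisfies $\theta^\top Z_i=0$ for all $i$, then $\theta^\top\mathsf T_v\equiv0$. Letting $s\to\infty$ gives $\theta_u=0$. Then $\theta_x^\top A_0^jB=0$ for all $j$, and controllability gives $\theta_x=0$. Parseval's identity gives $\omega_q\le\|q\mathsf T_w\|_\infty\,\omega$. Take $q(s)=\det(sI-A_0)$.

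(b) The polynomial
$$q(s)=\det(s^rI-A_0^r)\Big/\prod_j\max\{1,|\lambda_j(A_0)|\}^r$$
is annihilating by the Cayley–Hamilton theorem. On the unit circle its modulus lies between $(1-\rho_0^r)^n\ge1/2$ and $(1+\rho_0^r)^n\le2$. Parseval's identity gives $\Gamma_q\succeq\Gamma/4$ and $\omega_q\le2\|\mathsf T_w\|_\infty\,\omega$. $\square$

Put $\bar\ell=2\ell+1$ and $\beta_1=\sqrt{m\bar\ell}+\sqrt{2\log(2\bar\ell/\delta)}$. Define
$$T_0=(\ell+1)\max\{48\beta^2,\ 25\bar\ell\beta_1^2\},\qquad \epsilon_N=\frac{10\beta}{\mathrm{SNR}}\sqrt{\frac{\ell+1}{T}}.\tag{10}$$
The threshold $T_0$ depends only on $n$, $m$, $\ell$ and $\delta$.

**Lemma 6.** Let Assumptions 1 and 2 hold, and let $T\ge T_0$. There is an event of probability at least $1-2\delta$, contained in the event (8), on which the following holds. If $\epsilon_N<\epsilon\le1$ and $V\succ0$ satisfies
$$H\succ C+\gamma\Theta'^\top P\Theta',\qquad Y\succ\Theta'\bar KY\bar K^\top\Theta'^\top\qquad\text{for all }\|\Theta'-\Theta\|\le\epsilon,\tag{11}$$
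then $V$ is feasible in (9) for some $\Xi_1,\Xi_2$.

**Proof.** *Step 1: the probing signal.* Let $\mathcal V$ have columns $(v_t,\dots,v_{t+2\ell})$ for $t=0,\dots,T-1$. Its block row number $\ell$ is $E$. Group the columns by $t$ modulo $\bar\ell$. Each group $\mathcal V_r$ is standard Gaussian, with $m\bar\ell$ rows and $t_r\ge\beta_1^2$ columns.

By (F2) and a union bound, with probability at least $1-\delta$, every group satisfies $\|\mathcal V_r\mathcal V_r^\top-t_rI\|\le2\beta_1\sqrt{t_r}+\beta_1^2$. Summing and using $T\ge T_0$ gives
$$\|\mathcal V\mathcal V^\top-TI\|\le2\beta_1\sqrt{\bar\ell T}+\bar\ell\beta_1^2\le\frac{T}{2\sqrt{\ell+1}}.\tag{12}$$
From now on, assume (8) and (12). The rest of the proof is deterministic.

*Step 2: filtering.* Choose an annihilating $q$ with
$$10\beta\,\frac{\omega_q}{\sigma_q}\sqrt{\frac{\ell+1}T}\le\epsilon.$$
Write $q(s)(sI-A_0)^{-1}=\sum_{i<\ell}\Phi_is^i$. Comparing coefficients gives
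$$\sum_iq_ix_{k+i}=\sum_{i<\ell}\Phi_i(x_{k+i+1}-A_0x_{k+i})=\sum_{i<\ell}\Phi_i(Bv_{k+i}+w_{k+i}).$$
Thus the filter removes the initial state and all growth due to $A_0$.

For $c=(a,b)\in\mathbb R^n\times\mathbb R^d$, put $\theta=b+\Theta^\top a$, so that $c^\top\psi_k=a^\top w_k+\theta^\top z_k$. Since $z_k=(v_k,0)+\bar K_0x_k$,
$$\sum_iq_i\,c^\top\psi_{k+i}=f_k+g_k,\qquad f_k=\sum_i\theta^\top Z_iv_{k+i},\qquad g_k=(a,\theta)^\top\xi_k.$$

For $j=0,\dots,\ell$, let $p_j\in\mathbb R^{\bar\ell}$ be the coefficient vector of $s^jq(s)$, and put $\Xi_q=\sum_jp_jp_j^\top$. Let $f^j=(f_j,\dots,f_{j+T-1})$, and define $g^j$ likewise. Then
$$c^\top\mathcal M(\Xi_q)c=\sum_{j=0}^\ell\big(\beta^2|f^j+g^j|^2-|Ef^j+Eg^j|^2\big).$$
Each $g^j$ lies in $\mathcal W$. Using (8), $|f+g|^2\le2|f|^2+2|g|^2$ and $|f+g|^2\ge\frac12|f|^2-|g|^2$, one obtains
$$c^\top\mathcal M(\Xi_q)c\le\sum_{j=0}^\ell\Big(2\beta^2|f^j|^2+3\beta^2|g^j|^2-\tfrac12|Ef^j|^2\Big).\tag{13}$$

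*Step 3: the three terms.* Definition 2 gives $|g^j|^2\le T\omega_q^2(|a|^2+|\theta|^2)$.

Next, $f^j=\mathcal V^\top\phi_j$, where block $j+i$ of $\phi_j$ is $Z_i^\top\theta$ for $0\le i\le\ell$, and the other blocks vanish. Since $|\phi_j|=|\theta|_{\Gamma_q}$, (12) gives
$$|f^j|^2\le\tfrac32T|\theta|^2_{\Gamma_q},\qquad |Ef^j-TZ_{\ell-j}^\top\theta|\le\frac{T|\theta|_{\Gamma_q}}{2\sqrt{\ell+1}}.$$
Stacking over $j$ and using the triangle inequality gives $\sum_j|Ef^j|^2\ge T^2|\theta|_{\Gamma_q}^2/4$.

Substitute these bounds in (13), and use $T\ge48(\ell+1)\beta^2$:
$$c^\top\mathcal M(\Xi_q)c\le-\frac{T^2\sigma_q^2}{16}|\theta|^2+3(\ell+1)\beta^2T\omega_q^2\,(|a|^2+|\theta|^2).$$
For $\Xi_0=32\,\Xi_q/(T\sigma_q)^2$, the choice of $q$ and $\epsilon\le1$ yield
$$c^\top\mathcal M(\Xi_0)c\le\epsilon^2|a|^2-|\theta|^2=:c^\top\mathcal Bc\qquad\text{for all }c.\tag{14}$$

*Step 4: the multipliers.* The form $\mathcal B$ is positive at $(a,-\Theta^\top a)$ for $a\ne0$. If $c\ne0$ and $c^\top\mathcal Bc\ge0$, then $a\ne0$ and $b=-\Theta'^\top a$, where $\Theta'=\Theta-a\theta^\top/|a|^2$ is within $\epsilon$ of $\Theta$.

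Hence, if $X\succ\Theta'\Sigma\Theta'^\top$ on this whole ball, (F3) and (14) give a $\lambda\ge0$ with
$$\operatorname{diag}(X,-\Sigma)\succ\lambda\mathcal B\succeq\mathcal M(\lambda\Xi_0).$$
By (11), $C^{-1}-V\succ0$. By (11) and (F1), the observation applies to
$$X=Y/\gamma,\qquad \Sigma=(H-C)^{-1}=V+V(C^{-1}-V)^{-1}V.$$
A Schur complement then gives (9b). The observation also applies to $X=Y$ and $\Sigma=FY^{-1}F^\top$, which gives (9c). $\square$

Define the margin
$$\mu=1-\|P_\gamma^{1/2}(A+BK_\gamma)P_\gamma^{-1/2}\|.$$
It is positive exactly when $P_\gamma$ is a strict Lyapunov matrix for the optimal closed loop.

**Theorem 2.** Let Assumptions 1 and 2 hold, let $x_0$ be arbitrary, and let $T\ge T_0$. With probability at least $1-2\delta$, the conclusions of Theorem 1 and both of the following statements hold.

(i) If $\epsilon_N<1/(3h)$, then (9) is feasible for every $\gamma\in(0,1)$.

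(ii) Suppose that $\mu>0$ and $\epsilon_N<\min\{1/(12dh),\ \mu/\sqrt h\}$. Then every feasible point whose objective is within $\tau\le1/2$ of the supremum satisfies
$$\frac{J(K)-J^*}{J^*}\le12h\,(4dh\epsilon_N+\tau)^2,\qquad P\preceq(1+8dh\epsilon_N+2\tau)P_\gamma.\tag{15}$$

In particular, fix the plant, $K_0$, $\ell$, $\delta$, and a discount factor with $\mu>0$. If $\omega$ stays bounded and $\tau=O(N^{-1/2})$, the gap in (15) is $O(1/N)$.

**Proof.** Work on the event of Lemma 6. Take $\epsilon>\epsilon_N$ still satisfying the relevant strict bound.

(i) Let $V=(1-3h\epsilon)H_1^{-1}$. Lemma 2, with discount factor one, gives $H\succ C+\Theta'^\top P\Theta'$ on the ball. This implies the first inequality in (11). Multiplying by $\bar K^\top$ and $\bar K$ and applying (F1) gives the second. Lemma 6 yields feasibility.

(ii) Let $V'=(1-3h\epsilon)H_\gamma^{-1}$. Lemma 2 gives the first inequality in (11). Since $\bar K_\gamma^\top\bar K_\gamma\preceq P_\gamma$,
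$$\|P_\gamma^{1/2}\Theta'\bar K_\gamma P_\gamma^{-1/2}\|\le1-\mu+\sqrt h\,\epsilon<1,$$
which gives the second. Thus $V'$ is feasible.

Because $3h\epsilon\le1/8$, any $\tau$-optimal $V$ satisfies
$$\log\det H-\log\det H_\gamma\le-d\log(1-3h\epsilon)+\tau\le4dh\epsilon+\tau<1.$$
It also satisfies (4), by the proof of Theorem 1. Apply Lemma 1 and (2), and let $\epsilon\downarrow\epsilon_N$. The final statement follows from Lemma 5(a) and (10). $\square$

**Remark 3.** With $L_\gamma=A+BK_\gamma$, the condition $\mu>0$ is equivalent to
$$(1-\gamma)L_\gamma^\top P_\gamma L_\gamma\prec Q+K_\gamma^\top RK_\gamma.$$
It follows from the discount condition in [1, Lemma 3], and it holds whenever $\gamma>h/(h+1)$. For the plant of Lemma 3 it holds for $\gamma>1/3$. On that plant, (9) has a certified $O(1/N)$ gap, while CE and (5) eventually fail to stabilize.

**Remark 4.** The bound in (15) vanishes with $\tau$ as soon as $\sum_{k<N}|w_k|^2=o(N^2)$. Larger disturbances can also be tolerated, because only their filtered power enters the SNR. With $\ell\ge n+1$ and $q(s)=(s-1)\det(sI-A_0)$, the signal $\xi_k$ depends only on the increments of $w$. Ramps and random walks whose increments have bounded power therefore still give the rate $1/N$.

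## 6. Necessity of Controllability

Fix $N$, a deterministic $x_0$, and an input policy that is causal in the states and may use $v$. Call a design rule *$\delta$-valid* if, for every plant and every disturbance satisfying Assumption 1, it returns a nonstabilizing gain with probability at most $\delta$. By Theorem 1, solving (9) and abstaining when it is infeasible is $\delta$-valid.

**Theorem 3.** Every $\delta$-valid rule has the following properties.

(i) If $(A,B)$ is uncontrollable, then under any disturbance satisfying Assumption 1 the rule returns a gain with probability at most $\delta$.

(ii) Let $(A,B)$ be controllable with $\rho(A)<1$. Let $x_0=0$, $u_k=v_k$ and $\delta<1/4$, and let the $w_k$ be independent $\mathcal N(0,\sigma_w^2I)$ vectors. Put
$$W_c=\sum_{j\ge0}A^jBB^\top(A^j)^\top,\qquad W_o=\sum_{j\ge0}(A^j)^\top A^j.$$
If the rule returns a gain with probability at least $1/2$, then
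$$N\ge\frac{\sigma_w^2\log(1/(4\delta))}{(1+\|A\|)^2\,\|W_o\|\,\lambda_{\min}(W_c)}.\tag{16}$$

**Proof.** (i) There are matrices $\Lambda\ne0$, with orthonormal rows, and $A_2$ such that $\Lambda B=0$ and $\Lambda A=A_2\Lambda$. The signal $\Lambda x_k$ is then a function of $x_0$ and $w$ alone. Put
$$A'=A+\Lambda^\top(2I-A_2)\Lambda,\qquad w_k'=w_k-\Lambda^\top(2I-A_2)\Lambda x_k.$$
The disturbance $w'$ is independent of $v$, and $(A',B,w')$ produces the same data as $(A,B,w)$. Since $\Lambda(A'+BK)=2\Lambda$, no gain stabilizes $(A',B)$. Validity for that plant proves (i).

(ii) Let $a$ be a unit eigenvector of $W_c$ for its smallest eigenvalue. Put $b=W_o^{-1}a/(a^\top W_o^{-1}a)$ and $\Pi=I-ba^\top$. Then $\Pi$ is the $W_o$-orthogonal projector onto $a^\perp$, and $|b|_{W_o}^2\le\|W_o\|$. The plant $(A',B')=(\Pi A,\Pi B)$ is uncontrollable.

Let $\Delta_0=0$ and $\Delta_{j+1}=A^jB-A'^jB'$. Then
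$$\Delta_{j+1}=\Pi A\Delta_j+ba^\top A^jB.$$
The two terms are $W_o$-orthogonal, and $A^\top W_oA=W_o-I$. Hence
$$\|W_o^{1/2}\Delta_{j+1}\|_F^2\le\|W_o^{1/2}\Delta_j\|_F^2-\|\Delta_j\|_F^2+\|W_o\|\,|a^\top A^jB|^2.$$
Summing gives $\sum_j\|\Delta_j\|_F^2\le\|W_o\|\lambda_{\min}(W_c)$.

Let $x^w$ be the response of the true plant to $w$ alone. Drive $(A',B')$ with $w'_k=x^w_{k+1}-A'x^w_k$, which is independent of $v$. Given $v$, the two state trajectories are Gaussian with the same covariance, and their means differ by $r_k=\sum_{j=1}^k\Delta_jv_{k-j}$. The Kullback–Leibler divergence between the data laws is therefore
$$\frac1{2\sigma_w^2}\sum_{k<N}\mathbb E|r_{k+1}-Ar_k|^2\le\frac{N(1+\|A\|)^2\|W_o\|\lambda_{\min}(W_c)}{2\sigma_w^2}.$$

A gain is returned with probability at least $1/2$ under the true law, and at most $\delta$ under the other, by (i). By the data-processing inequality, the divergence is at least $\frac12\log(1/(4\delta))$. This gives (16). $\square$

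**Remark 5.** In the setting of (ii), $\Gamma=\operatorname{diag}(I,W_c)$. Suppose that $\lambda_{\min}(W_c)\le1$ and that $\ell$ is as in Lemma 5(b). Theorem 2(i) then applies once $T\ge T_0$ and
$$T>14400\,h^2(\ell+1)\,\|\mathsf T_w\|_\infty^2\,\frac{\beta^2\omega^2}{\lambda_{\min}(W_c)}.$$
Here $\mathbb E\,\omega^2=n\sigma_w^2N/T$ and $\beta^2=O(n\ell+m+\log(1/\delta))$. Beyond $T_0$, the dependence on $\sigma_w^2\log(1/\delta)/\lambda_{\min}(W_c)$ thus matches (16), up to factors polynomial in the dimensions, $\ell$, $h$ and the displayed norms.

## 7. Conclusion

One convex program certifies a data-driven LQR gain for the true plant under any disturbance that is independent of a Gaussian probing signal. For experiments with fixed linear feedback and bounded disturbance power, certification with high probability is eventually possible exactly for controllable plants. When the optimal value matrix is a Lyapunov matrix, the gap has the optimal order $1/N$.

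The constants and the dependence on dimension have not been optimized. The results assume exact arithmetic, and long explosive trajectories will be poorly conditioned. No numerical study is reported. State-dependent model errors, which violate Assumption 1, and output feedback are not treated.
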